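# Functional Autoregression With the Best Possible Truncation: Exact Rates and Saturation of the FPCA Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual estimator of a first-order functional autoregression fits a vector autoregression to the first $K$ principal component scores. Zhao (2026) recommends Tikhonov regularization instead, because $K$ is hard to choose. We ask how the usual estimator performs when an oracle chooses $K$ after seeing both the sample and the true operator. For every Gaussian process with eigenvalues of order $k^{-a}$ that satisfies a source condition of order $\beta$, we determine the oracle loss up to constants and an additive $1/n$, for both forecasting and estimation. For every $a>1$ and $\beta>0$, its worst-case rate is polynomially slower than that of Tikhonov regularization. The cause is the projection of the response. With Brownian innovations and kernel $\psi(u,v)=uv$, the oracle's excess forecast error has exact order $n^{-3/4}$, while Tikhonov regularization attains $n^{-4/5}$. The deficit vanishes for time-reversible processes. In general, order $n^{1/a}$ response components are necessary and sufficient to remove it.

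## 1 Introduction

### 1.1 Two estimators for the FAR(1) model

The functional autoregression of order one, or FAR(1), describes a sequence of random curves by

$$X_t(u)=\int_0^1\psi(u,v)X_{t-1}(v)\,dv+\varepsilon_t(u).$$

Recovering the operator $\Psi$ with kernel $\psi$ requires a regularized inverse of the covariance operator. The standard method uses functional principal component analysis (FPCA). It reduces each curve to $K$ scores and fits a vector autoregression to them (Bosq, 2000; Aue et al., 2015). Tikhonov regularization keeps all components and adds a multiple of the identity to the sample covariance.

### 1.2 The oracle truncation question

Zhao (2026) benchmarks the Tikhonov estimator against the best of five FPCA rules and finds it ahead in several simulation designs. That paper locates the weakness of FPCA in the choice of $K$. Would any weakness remain if $K$ were chosen perfectly?

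Existing theory suggests not. Spectral truncation exploits source conditions of every order, whereas Tikhonov regularization saturates (Engl et al., 1996). In linear regression, suitably tuned principal component regression is within a constant factor of ridge regression and can be far better (Dhillon et al., 2013; Kim et al., 2026).

For FAR(1), we show that the worst-case ranking is the opposite. A vector autoregression on scores truncates tomorrow's curve as well as today's. A leading component of today's curve may predict a minor component of tomorrow's. To retain that minor component as a response, the method must also admit every earlier component as a regressor, and pay the resulting variance.

### 1.3 Main results

We make four contributions.

First, we find the oracle loss of FPCA for each process in the model (Theorem 1). The lower bound holds simultaneously for all $K$ up to the rank of the sample. It therefore covers variance thresholds, cross-validation and every other selection rule. No eigenvalue gaps are assumed.

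Second, we obtain the exact worst-case rate (Theorem 2). For the excess forecast error, with $b=a(1+2\beta)$, it is

$$n^{-ab/(ab+b+1)}.$$

However large $\beta$ is, this is slower than $n^{-a/(a+1)}$, which a Tikhonov estimator attains without knowing $a$ or $\beta$.

Third, we show that projecting the response is harmless for time-reversible processes, and we determine how many response components are needed otherwise (Theorem 3).

Fourth, we exhibit the gap for two symmetric rank-one kernels with Brownian innovations (Theorem 4).

### 1.4 Related literature

The closest work is Imaizumi and Kato (2018), on function-on-function regression with independent data. They compare truncating the predictor alone with truncating both variables, and observe that their upper bound for the latter is sometimes suboptimal. They leave open whether the bound can be improved. Their two truncation levels may differ, and smoothness in the response variable is a separate assumption. Here the levels coincide, stationarity determines the available response smoothness, and we prove matching lower bounds.

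For FAR models, Aue et al. (2015) bound the population truncation error from above and propose a criterion for $K$. Kargin and Onatski (2008) point out that leading components need not be the best directions for prediction. Truncation of the predictor alone is studied by Crambes and Mas (2013) and Hörmann and Kidziński (2015).

Rates for Tikhonov estimators appear in Caponera and Panaretos (2022) and Zhao (2026). Mas and Roche (2026) prove minimax prediction results for ridge regularization. Our Tikhonov forecast exponent agrees with theirs, and we include a short proof only because our assumptions differ. What is new here is the analysis of FPCA. The proofs use effective-dimension weights as in Caponnetto and De Vito (2007) and a weighted form of the subspace argument of Davis and Kahan (1970).

### 1.5 Organization

Section 2 defines the estimators. Section 3 treats the bias, the stochastic error and the resulting rates. Section 4 works out the examples, and Section 5 discusses the scope of the results.

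## 2 Model and estimators

### 2.1 The FAR(1) model

Let $\mathcal H=L^2([0,1])$ and $(f\otimes g)x=\langle g,x\rangle f$. We write $\|\cdot\|$ for the vector and operator norms and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. We observe $X_1,\dots,X_n$ from the stationary solution of

$$X_t=\Psi X_{t-1}+\varepsilon_t .$$

Let $C$ and $\Sigma$ be the covariance operators of $X_t$ and $\varepsilon_t$, so that $C=\Psi C\Psi^*+\Sigma$. The eigenpairs of $C$ are $(\lambda_k,\phi_k)$, with eigenvalues in decreasing order. The projection onto $\phi_1,\dots,\phi_k$ is $P_k$, and $Q_k=I-P_k$.

For $\theta\in\{0,\tfrac12\}$, the loss of an operator $A$ is

$$L(A)=\|(A-\Psi)C^\theta\|_2^2 .$$

For $\theta=0$ this is the squared estimation error. For $\theta=\frac12$ it is the mean squared one-step forecast error on an independent path, minus the irreducible part $\operatorname{tr}\Sigma$. All statements cover both losses unless we specify one.

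### 2.2 The FPCA estimator

Put $\tilde X_t=X_t-\bar X$ and

$$\hat C=\frac1n\sum_{t=1}^n\tilde X_t\otimes\tilde X_t,\qquad \hat C_1=\frac1{n-1}\sum_{t=1}^{n-1}\tilde X_{t+1}\otimes\tilde X_t .$$

Define $\hat\lambda_k,\hat\phi_k,\hat P_k,\hat Q_k$ from $\hat C$. Negative powers of $\hat C$ are taken on its range, and zeroth powers equal $I$.

For $1\le K\le\operatorname{rank}\hat C$, let $\tilde\Psi_K$ minimize $\sum_{t<n}\|\tilde X_{t+1}-A\tilde X_t\|^2$ over operators with $A=A\hat P_K$. The minimizer is unique because $\tilde X_1,\dots,\tilde X_{n-1}$ span the range of $\hat C$. It truncates only the predictor. The least squares vector autoregression on $K$ scores is

$$\hat\Psi_K=\hat P_K\tilde\Psi_K .$$

This is the FPCA estimator in Zhao (2026). Its *oracle loss* is

$$L_n^{\rm or}=\min_{1\le K\le\operatorname{rank}\hat C}L(\hat\Psi_K).$$

### 2.3 The Tikhonov estimator

For $\alpha>0$, let $\hat\Psi^{\rm T}_\alpha=\hat C_1(\hat C+\alpha I)^{-1}$.

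## 3 Theoretical properties

### 3.1 Assumptions

**Assumption 1 (Stationarity and innovations).** We have $\|\Psi\|\le\kappa$ for some $\kappa\in(0,1)$. The innovations are independent and identically distributed centered Gaussian elements.

**Assumption 2 (Covariance operator).** The operator $C$ is injective, and $c_1k^{-a}\le\lambda_k\le c_2k^{-a}$ with $a>1$ and $0<c_1\le c_2$.

**Assumption 3 (Source condition).** We have $\Psi=FC^\beta$ with $\|F\|_2\le\rho$, where $\beta,\rho>0$.

These are the assumptions of Zhao (2026), specialized to Gaussian innovations. Let $\mathcal P$ be the class of processes satisfying them with given constants. Define

$$b=2a(\beta+\theta),\qquad \nu=1+a(1-2\theta),\qquad q=b+\nu=1+a+2a\beta,\qquad \gamma=\frac{ab}{q}.$$

With $b'=\min(b,2a)$, the three rate exponents are

$$r_{\rm F}=\frac{\gamma}{\gamma+\nu},\qquad r_{\rm T}=\frac{b'}{b'+\nu},\qquad r_*=\frac b{b+\nu}.$$

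They will belong to FPCA, Tikhonov regularization and predictor-only truncation, respectively. Since $\gamma<\min(a,b)$,

$$r_{\rm F}<r_{\rm T}\le r_*,\qquad r_{\rm F}<\frac a{a+\nu}. \tag{1}$$

Fix $\delta\in(0,1)$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $\delta$ and the constants of $\mathcal P$. We take $n$ above a threshold depending on the same quantities. Inequalities between self-adjoint operators refer to quadratic forms.

Each proof intersects a fixed number of events of probability at least $1-\delta$. The resulting $O_P$ statements are therefore uniform over $\mathcal P$. We write $Y_n\asymp_P y_n$ if both $Y_n/y_n$ and $y_n/Y_n$ are $O_P(1)$.

### 3.2 Truncation bias

Stationarity gives $\Psi C\Psi^*\le C$ and $\operatorname{tr}\Sigma\ge(1-\kappa^2)\operatorname{tr}C$. In particular, for every bounded $A$,

$$\|A\Psi C^\theta\|_2\le\|AC^\theta\|_2,\qquad \|A\Psi C^{1/2}\|\le\|AC^{1/2}\|. \tag{2}$$

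The predictor and response biases, and their sum, are

$$B_{\rm in}(k)=\|\Psi Q_kC^\theta\|_2^2,\qquad B_{\rm out}(k)=\|Q_k\Psi C^\theta\|_2^2,\qquad B=B_{\rm in}+B_{\rm out}.$$

All three are nonincreasing in $k$.

**Proposition 1 (Bias bounds).** For every orthogonal projection $Q$,

$$\|Q\Psi C^\theta\|_2^2\lesssim\|QC^{1/2}\|^{2b/q}. \tag{3}$$

Moreover, $B_{\rm in}(k)\lesssim k^{-b}$ and $B_{\rm out}(k)\lesssim k^{-\gamma}$.

*Proof.* Assumption 3 gives $B_{\rm in}(k)\le\rho^2\lambda_{k+1}^{2(\beta+\theta)}\lesssim k^{-b}$. Let $Q\ne0$ and $s=\|QC^{1/2}\|^2\le\lambda_1$. By (2), $\|Q\Psi C^\theta\phi_j\|^2\le s\lambda_j^{2\theta-1}$. Hence, for every $m$,

$$\|Q\Psi C^\theta\|_2^2\le s\sum_{j\le m}\lambda_j^{2\theta-1}+B_{\rm in}(m)\lesssim sm^\nu+m^{-b}.$$

Taking $m=\lceil s^{-1/q}\rceil$ proves (3). The choice $Q=Q_k$ gives the last claim. ∎

The exponent $\gamma$ is attained when leading components drive distant ones.

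**Proposition 2 (Sharpness).** Let $\sum_{i\ge1}\eta_i^2\le1$. There is a process in $\mathcal P$ with

$$B_{\rm out}(2^i)\gtrsim\eta_i^2\,2^{-i\gamma}\qquad\text{for all }i\ge1 .$$

If only $\eta_i$ is nonzero, then also $\Psi=Q_{2^i}\Psi$.

*Proof.* Take any $C$ satisfying Assumption 2. Put $m_i=\lfloor2^{ia/q}\rfloor\le2^i$. For a small constant $\epsilon>0$, define

$$R=\epsilon\sum_i\eta_i\sum_{j\le m_i}\phi_{2^i+j}\otimes\phi_j,\qquad \Psi=\epsilon\sum_i\eta_i\sum_{j\le m_i}\Big(\frac{\lambda_{2^i+j}}{\lambda_j}\Big)^{1/2}\phi_{2^i+j}\otimes\phi_j .$$

The indices $2^i+j$ are distinct. Both operators thus have orthogonal columns of norm at most $\epsilon$, so $\|R\|,\|\Psi\|\le\epsilon$.

Since $\Psi C^{1/2}=C^{1/2}R$, the operator $\Sigma=C-\Psi C\Psi^*$ satisfies $(1-\epsilon^2)C\le\Sigma\le C$. The Gaussian autoregression with parameters $(\Psi,\Sigma)$ has stationary covariance $\sum_{h\ge0}\Psi^h\Sigma\Psi^{*h}=C$. Furthermore,

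$$\sum_j\lambda_j^{-2\beta}\|\Psi\phi_j\|^2\lesssim\epsilon^2\sum_i\eta_i^22^{-ia}m_i^q\le\epsilon^2 .$$

The process therefore lies in $\mathcal P$ for small $\epsilon$. Its $i$th block gives $B_{\rm out}(2^i)\gtrsim\eta_i^22^{-ia}m_i^\nu\asymp\eta_i^22^{-i\gamma}$. ∎

### 3.3 Stochastic error

Fix $\zeta<1$ larger than each of $1/a$, $1/(1+2\beta)$ and $1-r_{\rm F}/2$. Put $d=\lceil n^{(1+\zeta)/2}\rceil$. An integer $k$ is *admissible* if $1\le k\le n^\zeta$.

We use three standard Gaussian inequalities.

- **(G1)** If $G$ has $n$ independent $N(0,\Gamma)$ columns, then $\mathbb E\|G\|\le(\operatorname{tr}\Gamma)^{1/2}+(n\|\Gamma\|)^{1/2}$ (Gordon, 1985).
- **(G2)** A standard Gaussian $4n\times n$ matrix has least singular value at least $\sqrt n/2$ with probability at least $1-e^{-n/8}$ (Davidson and Szarek, 2001).
- **(G3)** A nonnegative polynomial $f$ of degree at most four in finitely many jointly Gaussian variables, with $\mathbb Ef>0$, satisfies $\mathbb P(f\le\epsilon\,\mathbb Ef)\le A_0\epsilon^{1/4}$ for an absolute constant $A_0$ (Carbery and Wright, 2001).

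We also need a bound on temporal dependence. Let $x,y\in\operatorname{ran}P_m$ satisfy $\|C^{1/2}x\|=\|C^{1/2}y\|=1$. For $h\ge0$ the lag-$h$ covariance operator is $\Psi^hC$. Therefore

$$\sum_{h\in\mathbb Z}\big|\mathbb E\langle X_h,x\rangle\langle X_0,y\rangle\big|\le\sum_{h\in\mathbb Z}\min\big\{1,\kappa^{|h|}(\lambda_1/\lambda_m)^{1/2}\big\}\lesssim\log(em). \tag{4}$$

**Lemma 1 (Covariance comparison).** On an event $\Omega$ of probability at least $1-\delta$:

1. $\hat C\lesssim C+n^{-a}I$;
2. $C\lesssim\hat C+d^{-a}I$;
3. $\|x\|\lesssim\|P_{8n}x\|$ for every $x\in\operatorname{span}(X_1,\dots,X_n)$.

*Proof.* Let $C^+=n^{-1}\sum_{t=1}^nX_t\otimes X_t\ge\hat C$, and let $C^-$ be the same average over $t=0,\dots,n-1$.

Take $x\in\operatorname{ran}P_d$ with $\|C^{1/2}x\|=1$. By (4), each of $n\langle\hat Cx,x\rangle$ and $n\langle C^-x,x\rangle$ is a weighted sum of at most $n$ independent $\chi_1^2$ variables. The weights are $O(\log n)$ and sum to $n+O(\log n)$. Bernstein's inequality bounds the probability of a deviation from $n$ exceeding $n/4$ by $2\exp(-cn/\log^2n)$. Use a $1/4$-net of size at most $9^d$, noting that $d=o(n/\log^2n)$. With probability tending to one,

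$$P_d\hat CP_d\ge\tfrac12P_dC,\qquad P_dC^-P_d\le\tfrac32P_dC. \tag{5}$$

*Part 1.* Write $X_t=\varepsilon_t+\Psi P_dX_{t-1}+\Psi Q_dX_{t-1}$. Then

$$\tfrac13C^+\le\frac1n\sum_t\varepsilon_t\otimes\varepsilon_t+\Psi P_dC^-P_d\Psi^*+\Psi Q_dC^-Q_d\Psi^* .$$

The vectors $(C+n^{-a}I)^{-1/2}\varepsilon_t$ have a covariance of norm at most one and trace $O(n)$. By (G1) and Markov's inequality, the first term is $\lesssim C+n^{-a}I$. The second is at most $\frac32C$ by (5). The third has expected trace at most $\rho^2\lambda_d^{1+2\beta}\lesssim n^{-a}$. This proves part 1, also with $C^+$ in place of $\hat C$.

*Part 2.* By (5), for every $x$,

$$\|C^{1/2}x\|^2\le4\|\hat C^{1/2}x\|^2+4\|\hat C^{1/2}Q_dx\|^2+\lambda_d\|x\|^2 .$$

By part 1, the middle term is $\lesssim d^{-a}\|x\|^2$.

*Part 3.* Let $\Pi$ project onto a $4n$-dimensional subspace of $\operatorname{ran}P_{8n}$ orthogonal to $\Psi\phi_1,\dots,\Psi\phi_{4n}$. Then

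$$\mathbb E\|\Pi\Psi X_t\|^2\le\rho^2\lambda_{4n}^{1+2\beta}=o(n^{-a}).$$

It follows that $\Pi\Sigma\Pi\ge\frac12\lambda_{8n}\Pi$ and that $\sum_t\|\Pi\Psi X_{t-1}\|^2=o_P(n^{1-a})$.

Let $x=\sum_tz_tX_t$ with $\sum_tz_t^2=1$. By (G2), $\|\sum_tz_t\Pi\varepsilon_t\|^2\ge n\lambda_{8n}/8$ simultaneously for all such $z$. Hence $\|P_{8n}x\|^2\ge\|\Pi x\|^2\gtrsim n^{1-a}$. On the other hand, $\|Q_{8n}x\|^2\le n\|Q_{8n}C^+Q_{8n}\|\lesssim n^{1-a}$. ∎

Put $W_k=(C+k^{-a}I)^{-1/2}$. For admissible $k$, Lemma 1 and the min–max principle give, on $\Omega$,

$$\hat C+k^{-a}I\asymp C+k^{-a}I,\qquad \hat\lambda_k\asymp k^{-a}. \tag{6}$$

Consequently, for $p\in\{0,\frac12\}$,

$$\begin{aligned}\|W_k^{-1}\hat Q_k\|&\lesssim k^{-a/2},&\qquad\|W_k^{-1}\hat P_k\hat C^{p-1}\|&\lesssim k^{a(1/2-p)},\\ \|\hat Q_kC^p\|&\lesssim k^{-ap},&\|\hat C^{-p}\hat P_kC^p\|&\lesssim1 .\end{aligned} \tag{7}$$

The same bounds hold without hats. Note that $a(\frac12-\theta)=(\nu-1)/2$.

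The noise enters through three operators:

$$\Delta=\hat C-C,\qquad U=\frac1n\sum_{t<n}(\tilde X_{t+1}-\Psi\tilde X_t)\otimes\tilde X_t,\qquad U'=\hat C_1-\Psi\hat C .$$

**Lemma 2 (Noise at one scale).** For each admissible $k$ there is an event $\Omega_k$ of probability at least $1-\delta$ on which

$$\|UW_k\|_2^2\asymp\frac kn,\qquad \|W_kUW_k\|_2^2+\|W_k\Delta W_k\|_2^2\lesssim\frac{k^2\log(ek)}n,\qquad \|W_k\tilde X_n\|^2\lesssim k .$$

The same bounds hold with $U'$ in place of $U$. The constants do not depend on $k$.

*Proof.* The weights $w_j=\lambda_j/(\lambda_j+k^{-a})$ satisfy $\sum_jw_j\asymp k$ and $\sum_jw_j\log(ej)\lesssim k\log(ek)$. Let $Z_{tj}=\lambda_j^{-1/2}\langle X_t,\phi_j\rangle$. By Isserlis' formula and (4), the variance of $n^{-1}\sum_tZ_{ti}Z_{tj}$ is $\lesssim\log(e\max(i,j))/n$. The variance of $n^{-1}\sum_tZ_{tj}$ is $\lesssim\log(ej)/n$. Summing against the weights gives

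$$\mathbb E\|W_k(C^+-C)W_k\|_2^2\lesssim\frac{k^2\log(ek)}n,\qquad \mathbb E\|W_k\bar X\|^2\lesssim\frac{k\log(ek)}n,\qquad \mathbb E\|W_k\tilde X_t\|^2\lesssim k .$$

Centered Gaussian elements satisfy

$$\mathbb E\|Y\otimes Y'\|_2^2\le3\,\mathbb E\|Y\|^2\,\mathbb E\|Y'\|^2. \tag{8}$$

Since $\Delta=C^+-C-\bar X\otimes\bar X$, the bound on $\Delta$ holds in expectation.

Next let $U_0=n^{-1}\sum_{t<n}\varepsilon_{t+1}\otimes X_t$ and $A\in\{I,W_k\}$. Orthogonality of martingale differences gives

$$\mathbb E\|AU_0W_k\|_2^2=\frac{n-1}{n^2}\operatorname{tr}(A\Sigma A)\sum_jw_j .$$

This is $\asymp k/n$ for $A=I$ and $\lesssim k^2/n$ for $A=W_k$. With $\bar\varepsilon=n^{-1}\sum_{t=2}^n\varepsilon_t$,

$$U=U_0-\bar\varepsilon\otimes\bar X+\tfrac1n\big((I-\Psi)\bar X\big)\otimes\tilde X_n,\qquad U'=\tfrac n{n-1}U+\tfrac1{n-1}\Psi(\hat C-\tilde X_n\otimes\tilde X_n).$$

Put $t_A=\operatorname{tr}(ACA)$. Then $\mathbb E\|A\bar\varepsilon\|^2\le t_A/n$. By (2), both $\mathbb E\|A(I-\Psi)\bar X\|^2$ and $\mathbb E\|A\Psi\tilde X_t\|^2$ are at most $4t_A$. Thus (8) yields

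$$\mathbb E\|A(U-U_0)W_k\|_2^2+\mathbb E\|A(U'-U_0)W_k\|_2^2\lesssim t_A\,k\log(ek)/n^2. \tag{9}$$

Markov's inequality now gives all the upper bounds.

For the lower bound, apply (G3) to $\|P_NU_0W_kP_N\|_2^2$. Choose $N$ so large that its mean is at least half that of $\|U_0W_k\|_2^2$. This gives $\|U_0W_k\|_2^2\gtrsim k/n$ with the required probability, and the remainders in (9) are of smaller order. ∎

We do not estimate individual eigenfunctions. It suffices to compare sample and population subspaces whose dimensions differ by a constant factor.

**Lemma 3 (Separated subspaces).** There is a constant integer $M\ge2$ with the following property. If $Mk$ is admissible, then $\|Q_{Mk}\hat P_k\|\le\frac12$ on $\Omega$. On $\Omega\cap\Omega_k$, for $p\in\{0,\frac12\}$,

$$\|Q_{Mk}\hat P_kC^p\|_2^2+\|\hat Q_{Mk}P_kC^p\|_2^2\lesssim\frac{k^{2-2ap}\log(ek)}n .$$

*Proof.* From $\hat\lambda_k\hat P_k\le\hat C\lesssim C+n^{-a}I$ we obtain $\|Q_{Mk}\hat P_k\|^2\lesssim M^{-a}$. Choose $M$ so that this is at most $\frac14$. By (6), we can also ensure $\lambda_{Mk}\le\hat\lambda_k/2$ and $\hat\lambda_{Mk}\le\lambda_k/2$.

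The operators $Y=Q_{Mk}\hat P_k\hat C^p$ and $Y'=\hat Q_{Mk}P_kC^p$ satisfy

$$\begin{aligned}Y&=(CQ_{Mk})\,Y\,(\hat C^{-1}\hat P_k)+Q_{Mk}\Delta\hat P_k\hat C^{p-1},\\ Y'&=(\hat C\hat Q_{Mk})\,Y'\,(C^{-1}P_k)-\hat Q_{Mk}\Delta P_kC^{p-1}.\end{aligned}$$

In each line, the first term on the right has at most half the Hilbert–Schmidt norm of the left side. By (7), the second has norm $\lesssim k^{-ap}\|W_k\Delta W_k\|_2$. Finally, $\|Q_{Mk}\hat P_kC^p\|_2\lesssim\|Y\|_2$ by the last bound in (7). Lemma 2 completes the proof. ∎

For $p=\theta$, the bound in Lemma 3 equals

$$\omega(k)\frac{k^\nu}n,\qquad\text{where }\omega(k)=k^{1-a}\log(ek)\to0 .$$

It is therefore of smaller order than the variance term, which we now identify.

**Lemma 4 (Variance).** Let $\ell$ be admissible and $G_\ell=U\hat P_\ell\hat C^{\theta-1}$. On $\Omega\cap\Omega_\ell$, we have $\|G_\ell\|_2^2\lesssim\ell^\nu/n$. If $\ell$ exceeds a suitable constant, then with probability at least $1-4\delta$,

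$$\|\hat P_\ell G_\ell\|_2^2\gtrsim\ell^\nu/n .$$

*Proof.* The upper bound follows from (7) and Lemma 2.

For the lower bound, take a large constant $s$ and put $k=\lfloor\ell/s\rfloor$ and $i=\lfloor k/s\rfloor$. Work on $\Omega\cap\Omega_i\cap\Omega_k\cap\Omega_\ell$, and write $u_j=\|U\hat\phi_j\|^2$. By (6) and Lemma 2,

$$S(m):=\sum_j\frac{u_j}{\hat\lambda_j+m^{-a}}\asymp\frac mn,\qquad m\in\{i,k,\ell\},$$

with constants independent of $s$.

In $S(k)$, the indices $j\le i$ contribute $\lesssim S(i)\lesssim s^{-1}k/n$. The indices $j>\ell$ contribute $\lesssim(k/\ell)^aS(\ell)\lesssim s^{1-a}k/n$. Since $a>1$, we can fix $s$ so that $\sum_{i<j\le\ell}u_j/\hat\lambda_j\gtrsim k/n$. Then

$$\|G_\ell\|_2^2\ge\hat\lambda_i^{2\theta-1}\sum_{i<j\le\ell}\frac{u_j}{\hat\lambda_j}\gtrsim\frac{\ell^\nu}n .$$

By (7), $\|\hat Q_\ell G_\ell\|_2^2\lesssim\ell^{\nu-1-a}\|W_\ell UW_\ell\|_2^2\lesssim\omega(\ell)\ell^\nu/n$. Subtracting proves the claim for large $\ell$. ∎

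To connect $G_\ell$ with the estimator, let $D=\tilde\Psi_K-\Psi$. The normal equations are

$$D\hat C\hat P_K=\big(U+n^{-1}(D\tilde X_n)\otimes\tilde X_n\big)\hat P_K .$$

Let $\ell\le K$ be admissible, and multiply on the right by $\hat P_\ell\hat C^{\theta-1}$. On $\Omega\cap\Omega_\ell$ we have $\|\hat C^{\theta-1}\hat P_\ell\tilde X_n\|^2\lesssim\ell^\nu$. Also $\tilde X_n\otimes\tilde X_n\le n\hat C$. Hence, simultaneously for all $K\ge\ell$ and all orthogonal projections $\Pi$,

$$\big\|\Pi(D\hat P_\ell\hat C^\theta-G_\ell)\big\|_2\lesssim(\ell^\nu/n)^{1/2}\,\|\Pi D\hat C^{1/2}\|. \tag{10}$$

**Proposition 3 (Upper bounds).** Let $k^\nu\le n^{1-r_{\rm F}/2}$ and $Mk\le K\le2Mk$. On $\Omega\cap\Omega_k\cap\Omega_K$,

$$L(\tilde\Psi_K)\lesssim B_{\rm in}(k)+\frac{k^\nu}n,\qquad L(\hat\Psi_K)\lesssim B(k)+\frac{k^\nu}n .$$

On $\Omega\cap\Omega_k$, for all $\alpha\asymp k^{-a}$,

$$L(\hat\Psi_\alpha^{\rm T})\lesssim k^{-b'}+\frac{k^\nu}n .$$

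*Proof.* Fixed multiples of $k$ are admissible, and $K^\nu/n\to0$.

*Predictor-only truncation.* We have $DC^\theta=D\hat P_KC^\theta-\Psi\hat Q_KC^\theta$. Since $D\hat Q_K=-\Psi\hat Q_K$,

$$\|D\hat C^{1/2}\|\lesssim1+\|D\hat P_K\hat C^\theta\|_2 .$$

Insert this in (10) with $\ell=K$ and $\Pi=I$, and absorb the last term on the left. By (7) and Lemma 4,

$$\|D\hat P_KC^\theta\|_2^2\lesssim\|D\hat P_K\hat C^\theta\|_2^2\lesssim k^\nu/n .$$

Split $\Psi\hat Q_KC^\theta$ using $I=P_k+(P_{MK}-P_k)+Q_{MK}$. Lemma 3 and (7) give

$$\begin{aligned}\|\Psi P_k\hat Q_KC^\theta\|_2^2&\le\|P_k\hat Q_K\|_2^2\,\|\hat Q_KC^\theta\|^2\lesssim k^\nu/n,\\ \|\Psi(P_{MK}-P_k)\hat Q_KC^\theta\|_2^2&\lesssim K^{-2a\theta}\|\Psi(P_{MK}-P_k)\|_2^2\lesssim B_{\rm in}(k),\\ \|\Psi Q_{MK}\hat Q_KC^\theta\|_2^2&\le2B_{\rm in}(MK)+2\|Q_{MK}\hat P_KC^\theta\|_2^2\lesssim B_{\rm in}(k)+k^\nu/n .\end{aligned}$$

*FPCA.* For every $J$, Pythagoras' theorem gives

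$$L(\hat P_J\tilde\Psi_K)\le L(\tilde\Psi_K)+\|\hat Q_J\Psi C^\theta\|_2^2. \tag{11}$$

Take $J=K$. By (2), $\|\hat Q_K\Psi C^\theta\|_2\le B_{\rm out}(k)^{1/2}+\|\hat Q_KP_kC^\theta\|_2$, and Lemma 3 bounds the last term.

*Tikhonov regularization.* Put $V=(\hat C+\alpha I)^{-1/2}$, so that $\hat\Psi^{\rm T}_\alpha-\Psi=(U'-\alpha\Psi)V^2$. By (6), $\|W_k^{-1}V\|\lesssim1$ and $\|VC^\theta\|\lesssim\alpha^{\theta-1/2}$. The term with $U'$ therefore contributes $\lesssim k^\nu/n$ to the loss.

Let $\beta'=\min(\beta,1-\theta)$. The other term has norm $\lesssim\alpha\|C^{\beta'}V^2C^\theta\|$. If $\beta'\le\frac12$, the Löwner–Heinz inequality gives $\|C^{\beta'}V\|\lesssim\alpha^{\beta'-1/2}$. The contribution to the loss is then $\lesssim\alpha^{2(\beta'+\theta)}\asymp k^{-b'}$.

If $\beta'>\frac12$, then $\theta=0$. From $V^2=(C+\alpha I)^{-1}(I-\Delta V^2)$ we get

$$\alpha\|C^{\beta'}V^2\|\lesssim\alpha^{\beta'}+\alpha^{1/2}\|W_k\Delta W_k\|_2 .$$

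By Lemma 2, the square of this is $\lesssim k^{-b'}+k/n$. ∎

### 3.4 The oracle loss

For each process in $\mathcal P$, define the deterministic quantity

$$\mathcal E_n=\min_{k\ge1}\Big\{B_{\rm in}(k)+B_{\rm out}(k)+\frac{k^\nu}n\Big\}.$$

**Theorem 1 (Oracle loss of FPCA).** Under Assumptions 1–3, uniformly over $\mathcal P$,

$$L_n^{\rm or}+n^{-1}\asymp_P\mathcal E_n .$$

*Proof.* Let $k_*$ be the least $k$ with $B(k)\le k^\nu/n$. Monotonicity of $B$ gives $\mathcal E_n\asymp k_*^\nu/n$, and Proposition 1 gives $k_*^\nu\lesssim n^{1-r_{\rm F}}$. The upper bound follows from Proposition 3 with $k=k_*$.

For the lower bound we may assume that $k_*$ exceeds a large constant, since otherwise $\mathcal E_n\lesssim1/n$. Put $\ell=\lfloor(k_*-1)/M\rfloor$ and $m=M\ell<k_*$. Then

$$B(m)>\ell^\nu/n\asymp\mathcal E_n .$$

Work on the event used in Lemma 4, which does not depend on $K$. For any $K$, write $E=\hat\Psi_K-\Psi$ and $e=\|EC^\theta\|_2$. We show that $e^2\gtrsim\ell^\nu/n$.

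*Case $K\le\ell$: the bias is large.* Here $\hat\Psi_K=\hat P_\ell\hat\Psi_K\hat P_\ell$, so $Q_m\Psi=Q_m\hat P_\ell\Psi-Q_m\hat Q_\ell E$. By (2),

$$B_{\rm out}(m)^{1/2}\le e+\|Q_m\hat P_\ell C^\theta\|_2 .$$

Let $\sigma=\|\hat P_\ell Q_m\|\le\frac12$. Then $\|\hat\Psi_KQ_m\|_2\le\sigma(\|\hat\Psi_KP_m\|_2+\|\hat\Psi_KQ_m\|_2)$, and hence

$$\|\hat\Psi_KQ_m\|_2\le2\sigma\|\hat\Psi_KP_m\|_2\le2\sigma\big(\|\Psi\|_2+\lambda_m^{-\theta}e\big).$$

It follows that

$$B_{\rm in}(m)^{1/2}\le e+\lambda_m^\theta\|\hat\Psi_KQ_m\|_2\le2e+2\sigma\lambda_m^\theta\|\Psi\|_2 .$$

Apply Lemma 3 with $p=\theta$ and with $p=0$. This gives

$$\ell^\nu/n<B(m)\lesssim e^2+\omega(\ell)\ell^\nu/n .$$

For large $\ell$, the last term can be absorbed on the left.

*Case $K\ge\ell$: the variance is large.* Now $\hat P_\ell E=\hat P_\ell D$. Lemma 4 and (10) with $\Pi=\hat P_\ell$ give

$$\ell^\nu/n\lesssim\|\hat P_\ell G_\ell\|_2^2\lesssim\|E\hat C^\theta\|_2^2 .$$

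This settles $\theta=0$.

For $\theta=\frac12$, part 1 of Lemma 1 gives $\|E\hat C^{1/2}\|_2^2\lesssim e^2+n^{-a}\|E\|_2^2$. The range of $\hat\Psi_K^*$ lies in the span of the data, so part 3 gives

$$\|\hat\Psi_K\|_2\lesssim\|\hat\Psi_KP_{8n}\|_2\le\|\Psi\|_2+\lambda_{8n}^{-1/2}e .$$

Therefore $\ell/n\lesssim e^2+n^{-a}$. Since $a>1$, we conclude that $e^2\gtrsim\ell/n$. ∎

*Remark 1 (Bosq's estimator).* The Yule–Walker estimator $\hat P_K\hat C_1\hat P_K\hat C^{-1}$ of Bosq (2000) obeys the same results. Replacing $\tilde\Psi_K$ by $\hat C_1\hat P_K\hat C^{-1}$ turns the normal equations into $D\hat C\hat P_K=U'\hat P_K$. The proofs then apply with $U'$ in place of $U$, and the left side of (10) is zero.

### 3.5 Rates of convergence

**Theorem 2 (Saturation of FPCA).** Let $a>1$ and $\beta>0$.

1. Uniformly over $\mathcal P$, $L_n^{\rm or}=O_P(n^{-r_{\rm F}})$. Along some sequence of processes in $\mathcal P$, $L_n^{\rm or}\asymp_Pn^{-r_{\rm F}}$.
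2. For one fixed process in $\mathcal P$, $n^{-r_{\rm F}}(\log n)^{-2}/L_n^{\rm or}=O_P(1)$.
3. If $\alpha\asymp n^{-a/(b'+\nu)}$, then $L(\hat\Psi_\alpha^{\rm T})=O_P(n^{-r_{\rm T}})$ uniformly over $\mathcal P$.
4. Let $\hat k=\max\{k:\hat\lambda_k\ge k\hat\lambda_1/n\}$ and $\hat\alpha=\hat\lambda_{\hat k}$. For the forecast loss, $L(\hat\Psi^{\rm T}_{\hat\alpha})=O_P(n^{-a/(a+1)})$ uniformly over $\mathcal P$.

By (1), the rates in parts 3 and 4 are polynomially faster than $n^{-r_{\rm F}}$.

*Proof.* Proposition 1 gives $\mathcal E_n\lesssim n^{-r_{\rm F}}$. For the processes of Proposition 2, considering $k\le2^i$ and $k>2^i$ separately gives

$$\mathcal E_n\gtrsim\min\{\eta_i^22^{-i\gamma},\,2^{i\nu}/n\}\qquad\text{for every }i .$$

Choose $i$ with $2^i\asymp n^{1/(\gamma+\nu)}$, so that $\mathcal E_n\gtrsim\eta_i^2n^{-r_{\rm F}}$. For part 1, let $\eta$ be the $i$th unit vector. For part 2, take $\eta_j=1/(2j)$ for all $j$. In both cases $n\mathcal E_n\to\infty$, and Theorem 1 gives the claim.

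Part 3 is Proposition 3 with $k\asymp n^{1/(b'+\nu)}$. For part 4, the sequence $\hat\lambda_k/k$ is nonincreasing, so (6) gives $\hat\alpha\asymp n^{-a/(a+1)}$ on $\Omega$. Apply Proposition 3 with the deterministic value $k=\lceil n^{1/(a+1)}\rceil$, noting that $b'>a$ for the forecast loss. ∎

**Table 1.** Exponents for $a=2$, the eigenvalue decay of Brownian motion. Larger values mean faster convergence.

| Loss | $\beta$ | Oracle FPCA, $r_{\rm F}$ | Tikhonov, $r_{\rm T}$ | Predictor only, $r_*$ |
|---|---|---|---|---|
| Forecast | $1/2$ | $8/13$ | $4/5$ | $4/5$ |
| Forecast | $1$ | $12/19$ | $4/5$ | $6/7$ |
| Forecast | $\to\infty$ | $2/3$ | $4/5$ | $1$ |
| Estimation | $1/2$ | $4/19$ | $2/5$ | $2/5$ |
| Estimation | $1$ | $8/29$ | $4/7$ | $4/7$ |
| Estimation | $\to\infty$ | $2/5$ | $4/7$ | $1$ |

*Remark 2.* For estimation, $r_{\rm F}<a/(2a+1)<\frac12$. No rule for $K$ can therefore attain, uniformly over $\mathcal P$, the unsquared rate $n^{-1/4}$ that Zhao (2026) proves for Tikhonov regularization when $\beta\ge1$.

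### 3.6 Removing the saturation

A stationary Gaussian FAR(1) process is time reversible exactly when its lag-one covariance $\Psi C$ is self-adjoint.

**Theorem 3 (Reversibility and response dimension).** Let $K=\lceil n^{1/q}\rceil$.

1. Uniformly over the time-reversible processes in $\mathcal P$, $L(\hat\Psi_K)=O_P(n^{-r_*})$.
2. Let $\hat J=\max\{j:\hat\lambda_j\ge\hat\lambda_1/n\}$. Uniformly over $\mathcal P$, we have $\hat J\asymp_Pn^{1/a}$, and both $L(\tilde\Psi_K)$ and $L(\hat P_{\hat J}\tilde\Psi_K)$ are $O_P(n^{-r_*})$.
3. For each integer $1\le J\le n^{1/a}$ there is a process in $\mathcal P$ such that, with probability at least $1-\delta$, every operator $A$ with range in $\operatorname{span}(\hat\phi_1,\dots,\hat\phi_J)$ satisfies
$$L(A)\gtrsim J^{-\gamma}=n^{-r_*}\big(n^{1/a}/J\big)^\gamma .$$

*Proof.* *Part 1.* Put $\psi_{ij}=\langle\Psi\phi_j,\phi_i\rangle$. Reversibility means $\psi_{ij}\lambda_j=\psi_{ji}\lambda_i$. For $i>k\ge j$,

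$$\psi_{ij}^2\lambda_j^{2\theta}=\psi_{ji}^2\lambda_i^{2\theta}(\lambda_i/\lambda_j)^{2-2\theta}\le\psi_{ji}^2\lambda_i^{2\theta}.$$

Entries with $i,j>k$ contribute equally to both biases. Hence $B_{\rm out}\le B_{\rm in}$. Apply Propositions 1 and 3 with $k=\lfloor K/M\rfloor$.

*Part 2.* The same propositions give the bound for $\tilde\Psi_K$. On $\Omega$, (6) gives $\hat J\asymp n^{1/a}$, and part 2 of Lemma 1 gives $\|\hat Q_{\hat J}C^{1/2}\|^2\lesssim1/n$. By (3), $\|\hat Q_{\hat J}\Psi C^\theta\|_2^2\lesssim n^{-b/q}=n^{-r_*}$. Now use (11).

*Part 3.* Choose $i$ with $MJ\le2^i<2MJ$, and use Proposition 2 with $\eta$ the $i$th unit vector. Then $\Psi=Q_{MJ}\Psi$. On $\Omega$, Lemma 3 gives $\|\hat P_J\Psi C^\theta\|_2\le\frac12\|\Psi C^\theta\|_2$. Consequently,

$$L(A)\ge\|\hat Q_J\Psi C^\theta\|_2^2\ge\tfrac34\|\Psi C^\theta\|_2^2\gtrsim J^{-\gamma}.\qquad∎$$

The required response dimension $n^{1/a}$ depends on neither $\beta$ nor the loss. It exceeds the predictor dimension $n^{1/(1+a+2a\beta)}$ by a power of $n$.

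## 4 Two explicit examples

Theorem 1 applies to individual processes, so it can also be evaluated for elementary kernels.

**Theorem 4 (Brownian innovations).** Let the $\varepsilon_t$ be independent standard Brownian motions on $[0,1]$, and consider the forecast loss.

1. If $\psi(u,v)=uv$, then $L_n^{\rm or}\asymp_Pn^{-3/4}$.
2. If $\psi(u,v)=\sqrt{uv}$, then $L_n^{\rm or}\asymp_P(n\log n)^{-2/3}$.

In both cases, $L(\hat\Psi_\alpha^{\rm T})=O_P(n^{-4/5})$ for $\alpha=n^{-2/5}$.

*Proof.* Write $\Psi=g\otimes g$ with $g(u)=u$ or $g(u)=\sqrt u$. Then $\|\Psi\|\le\frac12$ and

$$C=\Sigma+\tau\,g\otimes g,\qquad \tau=\langle Cg,g\rangle>0 .$$

The eigenpairs of $\Sigma$ are $\mu_j^{-2}$ and $\sqrt2\sin(\mu_ju)$, where $\mu_j=(j-\frac12)\pi$. Interlacing gives $\lambda_j\asymp j^{-2}$. Since $\tau\,g\otimes g\le C$, the function $g$ lies in the range of $C^{1/2}$. The assumptions thus hold with $a=2$ and $\beta=\frac12$, and Theorem 2 gives the Tikhonov rate.

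We have $B_{\rm out}(k)=\tau\|Q_kg\|^2$ and $B_{\rm in}(k)\lesssim\|Q_kg\|^2$. It remains to find the order of $\|Q_kg\|^2$.

Let $g_j$ be the coefficients of $g$ in the sine basis. Integration by parts gives $g_j^2=2\mu_j^{-4}$ in the first case. In the second, it gives

$$g_j=2^{-1/2}\mu_j^{-3/2}\int_0^{\mu_j}x^{-1/2}\cos x\,dx\sim\tfrac{\sqrt\pi}2\,\mu_j^{-3/2}.$$

Put $T(k)=\|k^{-2}(C+k^{-2}I)^{-1}g\|^2$. By the Sherman–Morrison formula, for $k\ge2$,

$$T(k)\asymp\frac{\sum_j\min\{1,(j/k)^4\}\,g_j^2}{\big(1+\sum_j\min\{j^2,k^2\}\,g_j^2\big)^2}\asymp\begin{cases}k^{-3},&g(u)=u,\\(k\log k)^{-2},&g(u)=\sqrt u .\end{cases}$$

In the eigenbasis of $C$, we also have $T(k)\asymp\sum_j\min\{1,(j/k)^4\}\langle g,\phi_j\rangle^2$. Hence $\|Q_kg\|^2\lesssim T(k)$. Conversely, for integers $k\ge s\ge2$,

$$s^{-3}T(k)\lesssim T(sk)\lesssim s^{-4}T(k)+\|Q_kg\|^2,$$

with constants independent of $s$. Fixing $s$ large shows that $\|Q_kg\|^2\asymp T(k)$ for large $k$.

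Minimizing $T(k)+k/n$ gives $\mathcal E_n\asymp n^{-3/4}$ and $\mathcal E_n\asymp(n\log n)^{-2/3}$, respectively. Theorem 1 completes the proof. ∎

*Remark 3.* The kernel $uv$ is symmetric, polynomial and of rank one, so none of these properties protects FPCA. It also satisfies the condition $\|\Sigma^{-1/2}\Psi\|<\infty$ of Mas and Roche (2026), because $g(u)=u$ lies in the Cameron–Martin space of Brownian motion.

## 5 Discussion and conclusion

### 5.1 Limitations

We assume Gaussian innovations, fully observed curves and polynomial eigenvalue decay. The worst-case lower bounds extend to any larger model, including the fourth-moment model of Zhao (2026). The upper bounds are proved only in the Gaussian case.

We do not claim that Tikhonov regularization wins at every process. If $\Psi=P_k\Psi P_k$ for some fixed $k$, Theorem 1 gives FPCA the parametric rate.

The forecast results concern excess error. Total forecast errors share the term $\operatorname{tr}\Sigma$, so their percentage difference can be small even when the rates differ. The simulations of Zhao (2026) are finite dimensional, and we do not claim that this asymptotic mechanism accounts for them.

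### 5.2 Directions for future research

It would be useful to know which moment conditions suffice for Theorem 1, and what the oracle loss is under exponential eigenvalue decay. The same question can be asked of vector autoregressions built on other estimated bases, such as the eigenfunctions of the long-run covariance.

### 5.3 Concluding remark

No rule for choosing $K$ makes the FPCA estimator rate optimal under a source condition. The obstruction is its use of one dimension for both predictor and response. Keeping every response component whose sample eigenvalue is at least $\hat\lambda_1/n$, and tuning only the number of regressors, removes that obstruction.
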